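# Launch, Then Be Greedy: The Exact Price of Zero Policy Regret on Two-sided Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

When viewer and provider populations respond to recommendations, the myopic-greedy policy can lose almost all long-run welfare. Existing remedies keep departing from it indefinitely. This paper asks how much a platform can keep if it intervenes only during a launch and is exactly greedy afterwards. We give the exact worst-case answer for concave, rank-one population effects. Let $\alpha$ bound the elasticity of quality to exposure, and let $\beta$ bound the elasticity of viewer participation to satisfaction. If all viewers value quality equally, a finite launch secures a fraction $(1-\alpha\beta)/(1+\alpha)$ of the long-run welfare of every policy, including time-varying ones. No policy with vanishing policy regret can guarantee more, even against static policies. We also find the exact fraction for unequal valuations, compute the launch policy by local search, and give an approximately greedy version for general heterogeneous effects.

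## 1 Introduction

On a two-sided platform, exposure attracts providers, more providers mean better content, and better content attracts viewers. Kiyohara, Yao and Dean (2025) model this loop. They show that the *myopic-greedy* policy, which gives each viewer group its currently best provider group, can be a poor long-run choice.

Their analysis separates two losses. *Policy regret* is the welfare given up now by not being greedy. *Population regret* is the welfare lost because the populations are wrong. They balance the two by mixing a greedy and a look-ahead policy at every step. Two examples suggest opposite answers to whether the intervention must be permanent.

**Example 1 (A bad start).** There are $n\ge2$ viewer groups of fixed size $1/n$ and $n$ provider groups. A provider group's quality tracks its exposure. Viewer group $k$ gets an extra utility $1/n$ from provider group $k$. From a symmetric start, greedy keeps the audience fragmented and earns $2/n$. Sending everyone to provider group 1 earns at least 1 in the long run, and this choice soon becomes greedy itself.

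**Example 2 (Unraveling).** A unit mass of viewers has utilities for a default provider spread evenly over $(0,1+\delta]$. A second provider's quality tracks its exposure. Sending everyone to the second provider earns 1. At quality $v$, however, only a mass $v/(1+\delta)$ prefers it. Once the platform turns greedy, that provider decays and welfare falls to about $1/2$.

In view of these examples, **we ask how much welfare survives when the platform must eventually stop paying policy regret.** We show that a finite launch can always limit the loss to that of an unraveling example.

Our contributions are the following.

- We determine the exact fraction of optimal welfare that is compatible with zero long-run policy regret. It does not depend on the numbers of groups or on how fast they react.
- We show that this fraction is the same against static and time-varying benchmarks, although the latter can be strictly stronger.
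- We compute the launch policy by promoting one provider group at a time.
- We extend the guarantee to general heterogeneous effects, with approximately greedy recommendations.

## 2 Two-sided systems with diminishing returns

We use the dynamics of Kiyohara et al. (2025). There are $K$ viewer groups with populations $x_k$ and $L$ provider groups with populations $y_l$.

1. **(Policy)** A policy $\pi$ is a row-stochastic $K\times L$ matrix. An *assignment* $\sigma:[K]\to[L]$ is a deterministic policy.
2. **(Utility)** Provider group $l$ has quality $v_l=f_l(y_l)$. It gives viewer group $k$ the utility $w_k(b_{kl}+v_l)$, where $b_{kl}\ge0$ and $w_k\in[1,\kappa]$. The base utilities $w_kb_{kl}$ are arbitrary, while the population effects $w_kf_l$ have *rank one*.
3. **(Payoffs)** Satisfaction, measured in units of $w_k$, is $s_k=\sum_l\pi_{kl}(b_{kl}+v_l)$. Exposure is $e_l=\sum_k\pi_{kl}x_k$.
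4. **(Dynamics)** For reference populations $\phi_k,\psi_l$ and rates $\eta_k,\eta'_l\in(0,1]$,
$$x_{t+1,k}=(1-\eta_k)x_{tk}+\eta_k\phi_k(s_{tk}),\qquad y_{t+1,l}=(1-\eta'_l)y_{tl}+\eta'_l\psi_l(e_{tl}).$$

Write $S_k(v)=\max_l(b_{kl}+v_l)$. The welfare and the policy regret at time $t$ are
$$R_t=\sum_k w_kx_{tk}s_{tk},\qquad D_t=\sum_kw_kx_{tk}\big(S_k(v_t)-s_{tk}\big).$$
The *long-run welfare* of a trajectory is $\limsup_T\frac1T\sum_{t<T}R_t$. Let $\mathrm{OPT}$ be its supremum over all initial populations and all policy sequences.

### 2.1 Elasticities

We assume that $f_l,\psi_l,\phi_k:[0,\infty)\to[0,\infty)$ are continuous, concave and nondecreasing. The functions $f_l$ and $\psi_l$ are strictly increasing and vanish at 0. With $\underline s_k=\max_lb_{kl}$, we assume $\underline s_k>0$ and $\phi_k(\underline s_k)>0$.

Let $g_l=f_l\circ\psi_l$ be the quality sustained by a given exposure. Fix $\alpha\in(0,1]$ and $\beta\in[0,1]$ with $\alpha\beta<1$. We call the system an *$(\alpha,\beta,\kappa)$-platform* if, for all $\theta\ge1$,
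$$g_l(\theta e)\le\theta^\alpha g_l(e)\quad(e\ge0),\qquad \phi_k(\theta s)\le\theta^\beta\phi_k(s)\quad(s\ge\underline s_k).\tag{1}$$

Concavity alone gives (1) with $\alpha=\beta=1$, so only a strict improvement on one side is needed. Fixed viewer populations have $\beta=0$. The half-sigmoid reference populations of Kiyohara et al. have elasticity $z/\sinh z$ at scaled satisfaction $z$, so they satisfy (1) with some $\beta<1$.

## 3 What does zero policy regret cost?

All proofs are in Appendix A. Put
$$p=\frac{1+\alpha}{\alpha(1+\beta)}>1,$$
and let $c=c(\alpha,\beta,\kappa)$ be the unique root in $(0,1)$ of
$$(\kappa-1)c^p+pc=p-1.\tag{2}$$

### 3.1 A finite launch

Our first question is: ***What can a temporary intervention secure?***

**Theorem 1 (Launch, then be greedy).** *Every $(\alpha,\beta,\kappa)$-platform has an assignment $\sigma$ with the following properties when it is run from any positive initial populations.*

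1. *The populations converge to a steady state with welfare $R^\circ\ge c\cdot\mathrm{OPT}$.*
2. *From some finite time on, $\sigma$ is the unique myopic-greedy policy. In particular, $D_t=0$.*
3. *The steady state is locally asymptotically stable under the myopic-greedy policy.*

The platform can therefore run $\sigma$ for a while and then hand control to its ordinary greedy recommender. That recommender also repairs small population shocks.

### 3.2 A matching limit

Our second question is: ***Can a more elaborate intervention guarantee more?*** It cannot, even if it is repeated infinitely often with vanishing frequency.

**Theorem 2 (Tightness).** *For every $(\alpha,\beta,\kappa)$ and $\epsilon>0$, there is an $(\alpha,\beta,\kappa)$-platform with $L=2$ and a static policy on it with the following property. For all rates and all positive initial populations, every policy sequence with $\frac1T\sum_{t<T}D_t\to0$ has at most $c+\epsilon$ times the long-run welfare of that static policy.*

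Thus $c$ is the exact worst-case fraction. Some special cases are listed below.

| Setting | $c$ |
|---|---|
| Equal valuations ($\kappa=1$) | $(1-\alpha\beta)/(1+\alpha)$ |
| Fixed viewers, any concave effects ($\alpha=1$, $\beta=0$) | $1/(1+\sqrt\kappa)$ |
| Square-root responses ($\alpha=\beta=1/2$) | $1/(1+\sqrt\kappa)$ |
| $\kappa\to\infty$ | $\sim((p-1)/\kappa)^{1/p}$ |

Kiyohara et al. measure regret against the best static policy. The benchmark in Theorem 1 can be strictly larger.

**Example 3 (Alternation beats every static policy).** Let $K=L=2$ and let all rates be 1. Take $\psi_l(e)=e$, $f_1(y)=\delta^2y$ and $f_2(y)=\delta y$. The viewer groups are:

- Group 1: $\phi_1(s)=\sqrt s$, $w_1=1$, $(b_{11},b_{12})=(1,0)$.
- Group 2: $\phi_2\equiv\delta$, $w_2=\delta^{-3}$, $b_{21}=b_{22}=\delta^2$.

As $\delta\to0$, we have $\delta R=\pi_{22}y_2+O(\delta)$. A static policy with $\pi_{11}=r$ sustains $y_2\le\sqrt r(1-r)+o(1)\le0.385+o(1)$. Now keep group 2 on provider 2 and alternate group 1 between the providers. Then $y_2\ge1$ at every other step, so its average is at least $1/2$.

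## 4 Computing the launch policy

Define
$$\Lambda_k(s)=\int_0^s\phi_k,\qquad C_l(u)=\int_0^ug_l^{-1},$$
with $g_l^{-1}=\infty$ outside the range of $g_l$. For quality vectors $v\ge0$, let
$$\Phi_\sigma(v)=\sum_k\Lambda_k\big(b_{k\sigma(k)}+v_{\sigma(k)}\big)-\sum_lC_l(v_l),$$
$$\Phi(v)=\max_\sigma\Phi_\sigma(v)=\sum_k\Lambda_k(S_k(v))-\sum_lC_l(v_l).$$
For each $k$, fix a favorite provider group $l_k$ with $b_{kl_k}=\underline s_k$. The following algorithm runs offline on the known model.

**Algorithm 1 (tolerance $\epsilon\ge0$).** Start with $v=0$ and $F=0$, and repeat the following steps.

1. **(Promote)** Maximize $\Phi$ over vectors that differ from $v$ in at most one coordinate, obtaining $v'$. If $\Phi(v')\le(1+\epsilon/L)F$, stop and return the current $\sigma$.
2. **(Reassign)** Let $\sigma$ be a greedy assignment at $v'$.
3. **(Settle)** Let $v$ maximize $\Phi_\sigma$. While some $k$ has $\sigma(k)\ne l_k$ and $b_{k\sigma(k)}+v_{\sigma(k)}\le\underline s_k$, set $\sigma(k)=l_k$ and maximize again. Finally set $F=\Phi_\sigma(v)$.

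Since $\Phi_\sigma$ is separable, a round consists of $O(K+L)$ global maximizations in one variable.

**Theorem 3.** *With $\epsilon=0$, Algorithm 1 terminates and returns an assignment as in Theorem 1. With $0<\epsilon<c/(4\kappa)$, it stops within $2+\log L/\log(1+\epsilon/L)$ rounds. From any positive initial populations, its output then satisfies*
$$R_t\to R^\circ\ge(c-4\kappa\epsilon)\,\mathrm{OPT},\qquad \lim_tD_t\le\kappa\epsilon R^\circ/L.$$

The main step is to show that one static inequality bounds the welfare of every trajectory.

**Proposition 1 (Certificate).** *Let $s_k^\circ\ge\underline s_k$ and $0\le\epsilon<c/(4\kappa)$. Put $A_k(s)=[\Lambda_k(s)-\Lambda_k(s_k^\circ)]^+$ and $N=\sum_ks_k^\circ\phi_k(s_k^\circ)$. Suppose that*
$$\sum_kA_k(S_k(u))\le\sum_lC_l(u_l)+\epsilon N\qquad\text{for all }u\in[0,\infty)^L.\tag{3}$$
*Then $\sum_kw_ks_k^\circ\phi_k(s_k^\circ)\ge(c-4\kappa\epsilon)\,\mathrm{OPT}$.*

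Along a time-varying trajectory, quality need not match exposure and population need not match satisfaction. The proof therefore uses (3) twice. Applied to the qualities that current exposures would sustain, it limits how much quality any policy can build. Applied to scaled copies of the actual qualities, it limits how the resulting gains can be distributed among viewers.

For $\epsilon=0$, inequality (3) survives the deletion of viewer groups. Hence, in Theorem 1, *every subset of viewer groups receives at least $c$ times the optimal long-run welfare of a platform that serves that subset alone.*

## 5 What if viewers disagree about quality?

Without rank one, $\Phi$ no longer describes greedy choices. We can still run Algorithm 1 on a rank-one approximation.

**Proposition 2.** *Let the true utilities be $w_k(b_{kl}+f_{kl}(y_l))$, where $f_l\le f_{kl}\le\xi f_l$ and the $f_l$ define an $(\alpha,\beta,\kappa)$-platform. Let $\sigma$ be the output of Algorithm 1 for that platform with $\epsilon=0$, and put $\theta=\xi^{1/(1-\alpha\beta)}$. Run $\sigma$ on the true platform from positive initial populations. Then*
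$$\liminf_tR_t\ge c\,\theta^{-(1+\beta)}\,\mathrm{OPT}_{\mathrm{true}},$$
*and every viewer group asymptotically receives at least $1/\theta$ of its myopic-greedy utility.*

## 6 Related work

**Participation dynamics.** The model and the regret decomposition are due to Kiyohara et al. (2025). They compare greedy with $\epsilon$-greedy policies under linear homogeneous effects, and give a linear example where greedy is suboptimal. The effects in both results have rank one. With departure thresholds, Mladenov et al. (2020) show that myopic matching can be poor, and Huttenlocher et al. (2023) show that its ratio to the optimum can be zero. De Pasquale et al. (2026) survey such feedback loops as control problems. We know of no earlier worst-case guarantee for eventually greedy policies in the present model.

**Price of stability.** For steady states, $1/c$ is a price of stability in the sense of Anshelevich et al. (2008). The function $\Phi$ is a dual form of the potential of Beckmann et al. (1956). The closest bound is that of Anshelevich and Sekar (2014), for coordination games with a fixed set of players, $m$ strategies and pairwise benefits. They obtain $2-1/m$ for symmetric benefits and $m$ under unrestricted asymmetry. For $\beta=0$, $\kappa=1$ and a steady-state benchmark, our factor $1+\alpha$ follows from the same standard potential argument. The new parts are the exact constant with elastic participation and unequal valuations, and its validity against all trajectories.

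**Temporary interventions and techniques.** Balcan et al. (2009) study advertising campaigns that move a game to a better equilibrium. Summing single-opening moves, and using an improvement threshold, come from local search for facility location (Korupolu et al., 2000). Lemma 2 below is the classical argument for monotone concave maps (Krasnosel'skii, 1964).

## 7 Conclusion

Under concave rank-one population effects, a finite launch lets a greedy recommender keep a fraction $c$ of what any policy can achieve, and $c$ cannot be improved. Three matters remain open. We do not bound the length of the launch. Our polynomial bound on the number of rounds needs $\epsilon>0$. Beyond rank one, we obtain only approximately greedy recommendations.

## A Omitted proofs

### A.1 Preliminaries

Let $G_l(e)=\int_0^eg_l$. For an assignment $\sigma$, call $l$ *used* if $\sigma^{-1}(l)\neq\emptyset$, and define
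$$h_l(u)=g_l\Big(\sum_{k:\sigma(k)=l}\phi_k(b_{kl}+u)\Big).$$

**Lemma 1.**

(a) *For $e\ge0$, the function $u\mapsto eu-C_l(u)$ on $[0,\infty)$ has the unique maximizer $g_l(e)$ and the maximum $G_l(e)$.*

(b) *We have $C_l(g_l(e))\le\alpha G_l(e)$, and $C_l(\tau u)\le\tau^{1+1/\alpha}C_l(u)$ for $\tau\in(0,1]$.*

(c) *All maxima in Algorithm 1 exist.*

(d) *If $\Phi_\sigma(v)$ is finite and no change of one coordinate increases it, then $v_l=h_l(v_l)$ for all $l$.*

(e) *Every trajectory is bounded. There is an $E$ such that $e_{tl}\le E$ and $y_{tl}\le\psi_l(E)$ for all large $t$.*

*Proof.* (a) The function equals $\int_0^u(e-g_l^{-1})$, and the integrand changes sign at $g_l(e)$. The maximum value is given by the equality case of Young's inequality.

(b) By (1), $g_l(\tau e)\ge\tau^\alpha g_l(e)$. Integrating over $\tau$ gives $eg_l(e)\le(1+\alpha)G_l(e)$, and (a) gives the first claim. The same inequality gives $g_l^{-1}(\tau u)\le\tau^{1/\alpha}g_l^{-1}(u)$, which integrates to the second.

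(c) The functions $\Phi$ and $\Phi_\sigma$ are upper semicontinuous. By (1), $\Lambda_k(s)=O(s^{1+\beta})$ and $C_l(u)=\Omega(u^{1+1/\alpha})$ at infinity. Since $\beta<1/\alpha$, both functions tend to $-\infty$ as $\|v\|\to\infty$.

(d) Let $e=\sum_{k:\sigma(k)=l}\phi_k(b_{kl}+v_l)$. By convexity of the $\Lambda_k$, replacing $v_l$ by $u$ changes $\Phi_\sigma$ by at least $[eu-C_l(u)]-[ev_l-C_l(v_l)]$. Now apply (a).

(e) For $X\ge\max_kx_{0k}$, put $\bar y_l=\max\{y_{0l},\psi_l(KX)\}$. Then $\phi_k(\underline s_k+\max_lf_l(\bar y_l))=O(X^{\alpha\beta})$, which is at most $X$ for large $X$. For such $X$, the box $\{x_k\le X,\ y_l\le\bar y_l\}$ is invariant under every policy. Thus $e_{tl}\le KX$ and $\limsup_ty_{tl}\le\psi_l(KX)$. Take $E=KX+1$. ∎

**Lemma 2.** *Suppose that $h_l(u)=u$ has exactly one positive solution $v_l$ for each used $l$, and put $v_l=0$ for unused $l$. Under $\sigma$, all positive initial populations converge to the steady state with qualities $v$. This state has arbitrarily small invariant neighborhoods, all of whose points converge to it.*

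*Proof.* Unused provider groups decay to 0. A used group $l$ and its viewers form a separate system. Its update map $M$ is continuous, monotone, concave and nonnegative. Positive fixed points of $M$ correspond to positive solutions of $h_l(u)=u$, so there is exactly one, say $\lambda$.

For $\theta\in(0,1)$, concavity gives $M(\theta\lambda)\ge\theta\lambda$ and $M(\lambda/\theta)\le\lambda/\theta$. Hence the box $[\theta\lambda,\lambda/\theta]$ is invariant, and the orbits of its two corners are monotone. They converge to positive fixed points, and therefore to $\lambda$. By monotonicity, so does every orbit in the box.

Every positive point lies in such a box. Taking $\theta$ near 1, with $[0,1-\theta]$ for unused groups, gives the small neighborhoods. ∎

### A.2 Proof of Proposition 1

Fix any trajectory, and discard the initial segment on which Lemma 1(e) fails. Choose horizons along which average welfare tends to its limit superior. Pass to a subsequence along which the averages of the finitely many bounded sequences below also converge. Write $\langle\cdot\rangle$ for these limits.

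Suppose $z_{t+1}=(1-\eta)z_t+\eta r_t$ with $\eta\in(0,1]$, and let $J$ be convex and bounded on an interval containing both sequences. Averaging $J(z_{t+1})\le(1-\eta)J(z_t)+\eta J(r_t)$ gives
$$\langle J(z_t)\rangle\le\langle J(r_t)\rangle.\tag{4}$$

Define $m_{tk}=\max\{s_{tk},s_k^\circ\}$ and $P_{tk}=m_{tk}\phi_k(m_{tk})$, and let
$$\bar P=\Big\langle\sum_kP_{tk}\Big\rangle\ge N>0,\qquad\bar A=\Big\langle\sum_kA_k(m_{tk})\Big\rangle.$$
Let $u_t=(g_l(e_{tl}))_l$, and let $\bar s$ bound all $m_{tk}$ and $S_k(u_t)$.

**Step 1: viewer dynamics.** Let
$$H_k(x)=\max_{0\le s\le\bar s}\big(xs-A_k(s)\big).$$
This function is convex, continuous and nondecreasing. The function $A_k$ is convex and has $\phi_k(m_{tk})$ as a subgradient at $m_{tk}$. Hence $H_k(\phi_k(m_{tk}))=P_{tk}-A_k(m_{tk})$. By (4) and monotonicity,
$$\langle H_k(x_{tk})\rangle\le\langle H_k(\phi_k(s_{tk}))\rangle\le\langle P_{tk}-A_k(m_{tk})\rangle.\tag{5}$$
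Since $x_{tk}s_{tk}\le x_{tk}m_{tk}\le H_k(x_{tk})+A_k(m_{tk})$, we get
$$\langle R_t\rangle\le\Big\langle\sum_kw_kP_{tk}\Big\rangle.\tag{6}$$

**Step 2: provider dynamics.** Since $b\ge0$, we have $\sum_le_{tl}u_{tl}\le\sum_kx_{tk}S_k(u_t)$. Lemma 1(a) and (3) then give
$$\begin{aligned}
\sum_lG_l(e_{tl})&=\sum_l\big(e_{tl}u_{tl}-C_l(u_{tl})\big)\\
&\le\sum_k\big(x_{tk}S_k(u_t)-A_k(S_k(u_t))\big)+\epsilon N\\
&\le\sum_kH_k(x_{tk})+\epsilon N.
\end{aligned}$$
The function $J_l=G_l\circ\psi_l^{-1}$ is convex on $[0,\psi_l(E)]$, because $G_l$ is convex and increasing and $\psi_l^{-1}$ is convex. By Lemma 1(b), $C_l(v_{tl})\le\alpha J_l(y_{tl})$. By (4), $\langle J_l(y_{tl})\rangle\le\langle G_l(e_{tl})\rangle$. Combining these facts with (5),
$$\Big\langle\sum_lC_l(v_{tl})\Big\rangle\le\alpha(\bar P-\bar A+\epsilon N).\tag{7}$$

**Step 3: scaling.** Let $z\in\{c,1\}$ and $\tau=z^{1/(1+\beta)}$, so that $\tau^{1+1/\alpha}=z^p$. We have $A_k(\tau m_{tk})=A_k(\tau s_{tk})$, because both sides vanish when $s_{tk}\le s_k^\circ$. Also $\tau s_{tk}\le S_k(\tau v_t)$.

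Apply (3) at $\tau v_t$, and then use Lemma 1(b) and (7). This gives
$$\Big\langle\sum_kA_k(\tau m_{tk})\Big\rangle\le\alpha z^p(\bar P-\bar A)+2\epsilon\bar P.\tag{8}$$

**Step 4: the distribution of gains.** Put $Y_{tk}=(s_k^\circ/m_{tk})^{1+\beta}\in(0,1]$. By (1), $\phi_k(s)\ge(s/m_{tk})^\beta\phi_k(m_{tk})$ for $s\in[s_k^\circ,m_{tk}]$. Evaluating this at $s_k^\circ$, and separately integrating it, gives
$$s_k^\circ\phi_k(s_k^\circ)\ge Y_{tk}P_{tk},\qquad A_k(\tau m_{tk})\ge\frac{(z-Y_{tk})^+P_{tk}}{1+\beta}.\tag{9}$$

Write $\mathbb E[Z]=\langle\sum_kZ_{tk}P_{tk}\rangle/\bar P$ and $a(z)=\mathbb E[(z-Y)^+]$. Apply (9) to the left side of (8), and with $z=1$ to $\bar A$. We obtain
$$a(z)\le\alpha z^p\big(1+\beta-a(1)\big)+4\epsilon.$$
Let $\Delta=1/p-a(1)$. Since $\alpha(1+\beta-1/p)=1/p$, the last inequality reads
$$a(z)\le z^p(1/p+\alpha\Delta)+4\epsilon.\tag{10}$$
At $z=1$ it gives $\Delta\ge-4\epsilon$.

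**Step 5: the weights.** For $w\in[1,\kappa]$,
$$w(Y-c)\ge(Y-c)-(\kappa-1)(c-Y)^+.$$
Moreover, $\mathbb E[Y]=1-a(1)$. By (10) at $z=c$, and then by (2),
$$\begin{aligned}
\mathbb E[w(Y-c)]&\ge1-\tfrac1p+\Delta-c-(\kappa-1)\Big(c^p\big(\tfrac1p+\alpha\Delta\big)+4\epsilon\Big)\\
&=\Delta\big(1-\alpha(\kappa-1)c^p\big)-4(\kappa-1)\epsilon.
\end{aligned}$$
Equation (2) also gives
$$0\le\alpha(\kappa-1)c^p\le\alpha(p-1)=\frac{1-\alpha\beta}{1+\beta}\le1.$$
The coefficient of $\Delta$ therefore lies in $[0,1]$, and $\mathbb E[w(Y-c)]\ge-4\kappa\epsilon$. As $\mathbb E[w]\ge1$, we get $\mathbb E[wY]\ge(c-4\kappa\epsilon)\mathbb E[w]$. Finally, (9) and (6) give
$$\sum_kw_ks_k^\circ\phi_k(s_k^\circ)\ge\bar P\,\mathbb E[wY]\ge(c-4\kappa\epsilon)\langle R_t\rangle.$$
The trajectory was arbitrary. ∎

### A.3 Proof of Theorems 1 and 3

**Termination.** The first round does not stop, since $\Phi(0)>0$. In Step 3, each move weakly increases $\Phi_\sigma(v)$, and each group moves at most once. A completed round therefore ends with $F\ge\Phi(v')$, which exceeds $1+\epsilon/L$ times the previous $F$. Since $F=\max\Phi_\sigma$ takes finitely many values, the algorithm terminates.

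To count rounds, let $\mathbf 1_l$ be the $l$-th unit vector. For $u\ge0$ we have $S_k(u)=\max_lS_k(u_l\mathbf 1_l)$, and each term is at least $S_k(0)$. Hence
$$\Phi(u)-\Phi(0)\le\sum_l\big(\Phi(u_l\mathbf 1_l)-\Phi(0)\big).$$
So $F\ge\max\Phi/L$ after the first round. Since $F\le\max\Phi$ always, the bound on the number of rounds follows.

**Convergence.** Let $\sigma,v,F$ be the final values. Put
$$s_k^\circ=b_{k\sigma(k)}+v_{\sigma(k)},\qquad x_k^\circ=\phi_k(s_k^\circ),\qquad e_l^\circ=\sum_{k:\sigma(k)=l}x_k^\circ.$$
Step 3 ensures $s_k^\circ\ge\underline s_k$, so $x_k^\circ>0$. By Lemma 1(d), $v_l=h_l(v_l)=g_l(e_l^\circ)$, which is positive for used $l$. In fact $s_k^\circ>\underline s_k$ for every $k$. This follows from Step 3 if $\sigma(k)\ne l_k$, and from $v_{l_k}>0$ otherwise.

Fix a used $l$. By (1), there is a $u_0\in(0,v_l)$ such that
$$h_l(u')\le(u'/u)^{\alpha\beta}h_l(u)\qquad(u'\ge u\ge u_0).\tag{11}$$
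So $h_l(u)/u$ is strictly decreasing near $v_l$. By concavity it is nonincreasing on $(0,\infty)$. Thus $v_l$ is the only positive fixed point of $h_l$, and Lemma 2 gives $R_t\to R^\circ=\sum_kw_kx_k^\circ s_k^\circ$.

**The certificate.** Define $A_k$ and $N$ as in Proposition 1. Note that $F\le\sum_k\Lambda_k(s_k^\circ)\le N\le R^\circ$.

Fix $u\ge0$ with all $C_l(u_l)$ finite, since (3) is trivial otherwise. For a given $l$, obtain $v'$ from $v$ by replacing $v_l$ with $\max\{v_l,u_l\}$. Then $S_k(v')\ge\max\{s_k^\circ,b_{kl}+u_l\}$. By the stopping rule,
$$\sum_kA_k(b_{kl}+u_l)\le\Phi(v')-F+C_l(v'_l)-C_l(v_l)\le\frac{\epsilon N}{L}+C_l(u_l).$$
Sum over $l$ and use $A_k(S_k(u))\le\sum_lA_k(b_{kl}+u_l)$. This proves (3), and so $R^\circ\ge(c-4\kappa\epsilon)\mathrm{OPT}$.

**Policy regret.** By convexity of $\Lambda_k$ and the stopping rule,
$$\lim_tD_t=\sum_kw_kx_k^\circ\big(S_k(v)-s_k^\circ\big)\le\kappa\big(\Phi(v)-F\big)\le\kappa\epsilon R^\circ/L.$$

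Now let $\epsilon=0$, so that $\sigma$ is greedy at $v$. Suppose some $k$ is tied between $\sigma(k)$ and $l\ne\sigma(k)$, and let $\sigma'$ move $k$ to $l$. Then $\Phi_{\sigma'}(v)=F$, while $\Phi_{\sigma'}\le\Phi\le F$ after any change of one coordinate. Lemma 1(d) for $\sigma'$ gives
$$v_l=g_l(e_l^\circ+x_k^\circ)>g_l(e_l^\circ)=v_l,$$
a contradiction.

So there are no ties, and $\sigma$ is the unique greedy policy on a neighborhood of the steady state. Lemma 2 now gives parts 2 and 3 of Theorem 1. ∎

### A.4 Proof of Theorem 2

**The instance.** Let $d=1/\alpha-\beta>0$, and note that $d/(1+\beta)=p-1$. Fix $K=n$ and $\delta>0$, and put $r_k=(1+\delta)(k/n)^{1/d}$. Choose $\zeta\in(0,\delta)$ with $(1+\zeta/r_1)^\beta<(1+\delta)^d$. Set
$$\psi_l(e)=e,\qquad f_1(y)=\frac{\zeta y^\alpha}{1+y^\alpha},\qquad f_2(y)=y^\alpha,$$
$$\phi_k(s)=s^\beta/n,\qquad b_{k1}=r_k,\qquad b_{k2}=0.$$
Let $w_k=\kappa$ if $k/n\le c^{p-1}$, and $w_k=1$ otherwise. This is an $(\alpha,\beta,\kappa)$-platform.

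If everyone is assigned to provider 2, then $h_2(u)=u^{\alpha\beta}$. By Lemma 2, the welfare of this static policy converges to $\bar w=\frac1n\sum_kw_k$.

**Zero regret forces unraveling.** Consider a bounded trajectory indexed by all $t\le0$, with $D_t=0$ throughout. Each population is then a weighted average of its past reference values. Let $V=\sup_tv_{t2}$, so that $s_{tk}\le\max\{r_k+\zeta,V\}$.

Since $D_t=0$, only groups with $r_k\le V$ give exposure to provider 2. There are at most $n(V/(1+\delta))^d$ of them, each with population at most $(V+\zeta)^\beta/n$. If $V>0$, at least one such group exists, so $V\ge r_1$. Then
$$V^{1/\alpha}=\sup_ty_{t2}\le\Big(\frac V{1+\delta}\Big)^d(V+\zeta)^\beta\le\frac{(1+\zeta/r_1)^\beta}{(1+\delta)^d}\,V^{1/\alpha}<V^{1/\alpha},$$
which is impossible. Hence $V=0$, and
$$R_0\le B:=\frac1n\sum_kw_k(r_k+\zeta)^{1+\beta}.$$

**Vanishing regret.** Take a trajectory with $\frac1T\sum_{t<T}D_t\to0$, and let $\rho>0$. We claim that there is a $j$ such that $R_t\le B+\rho$ whenever $t\ge j$ and $D_{t-j},\dots,D_t\le1/j$.

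Otherwise, choose a violating time $t_j$ for each $j$ and shift it to 0. States and policies lie in a compact set by Lemma 1(e). The dynamics, $R$ and $D$ are continuous in them. A diagonal limit is then a bounded trajectory on $t\le0$ with $D_t=0$ and $R_0\ge B+\rho$. We have just excluded this, so the claim holds.

For this $j$, the times at which one of $D_{t-j},\dots,D_t$ exceeds $1/j$ have density zero. Since $R_t$ is bounded and $\rho$ is arbitrary, the long-run welfare is at most $B$.

**The ratio.** As $n\to\infty$ and $\delta\to0$, the Riemann sums give
$$B\to\frac{p-1}p\big(1+(\kappa-1)c^p\big),\qquad\bar w\to1+(\kappa-1)c^{p-1}.$$
By (2),
$$B-c\bar w\to\frac{p-1-pc-(\kappa-1)c^p}{p}=0.$$
Thus $B\le(c+\epsilon)\bar w$ for large $n$ and small $\delta$. ∎

### A.5 Proof of Proposition 2

Call the platforms with effects $f_l$ and $\xi f_l$ the *lower* and *upper* platforms. Both are $(\alpha,\beta,\kappa)$-platforms. Fix a common initial state and policy sequence. By induction on $t$, the true populations and satisfactions lie between those of the lower and upper platforms.

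Hence $\mathrm{OPT}_{\mathrm{true}}\le\mathrm{OPT}_{\mathrm{upper}}$. Let $v$, $s^\circ$ and $R^\circ$ be as in Appendix A.3 for the lower platform. Under $\sigma$, the true trajectory has $\liminf_ts_{tk}\ge s_k^\circ$ and $\liminf_tR_t\ge R^\circ$.

**Welfare.** The cost functions of the upper platform satisfy $\tilde C_l(\xi u)=\xi C_l(u)$. Define $\tilde A_k$ with base point $\theta s_k^\circ$. By (1), $\tilde A_k(\theta s)\le\theta^{1+\beta}A_k(s)$. Also $S_k(\xi u)\le\theta S_k(\xi u/\theta)$ and $\xi\le\theta$. So (3) for the lower platform and Lemma 1(b) give
$$\sum_k\tilde A_k(S_k(\xi u))\le\theta^{1+\beta}(\xi/\theta)^{1+1/\alpha}\sum_lC_l(u_l)=\sum_l\tilde C_l(\xi u_l),$$
where the equality uses $\theta^{1-\alpha\beta}=\xi$. This is (3) for the upper platform. By Proposition 1,
$$c\,\mathrm{OPT}_{\mathrm{upper}}\le\sum_kw_k\,\theta s_k^\circ\,\phi_k(\theta s_k^\circ)\le\theta^{1+\beta}R^\circ.$$

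**Approximate greediness.** On the true trajectory under $\sigma$, let $V_l=\limsup_t\xi f_l(y_{tl})$, which is finite. Taking limits superior in the dynamics gives $V_l\le\xi h_l(V_l)$.

For unused $l$ this gives $V_l=0$. For used $l$ with $V_l>v_l$, inequality (11) gives $V_l/v_l\le\xi(V_l/v_l)^{\alpha\beta}$. In all cases $V_l\le\theta v_l$.

The best utility available to group $k$ is therefore asymptotically at most $w_kS_k(\theta v)\le\theta w_ks_k^\circ$. The utility it receives is asymptotically at least $w_ks_k^\circ$. ∎
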